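# Separation of approximation by networks of single- and two-spike neurons under device mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a neuron gain anything from its second spike? When parameters are exact, a recent transference principle replaces a multi-spike neuron by several identically wired single-spike neurons. Physical neurons are not identical. We study current-based integrate-and-fire networks in which every weight, delay, threshold and time constant is off by an unknown, fixed factor in $[e^{-\delta},e^{\delta}]$. Inputs are latency-coded, and the output is read after the stimulus.

For bounded decay rates and a bounded time window, we prove that single-spike networks cannot approximate any non-constant continuous function with worst-case error below order $\delta$, whatever their size, connectivity or decoder. If the factors are independent and log-uniform, error $\epsilon$ requires size of order at least $\delta/\epsilon$.

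In contrast, for $\delta\le 0.1$, two spikes per neuron suffice to approximate every continuous $F:[0,1]^d\to[0,1]$ arbitrarily well, uniformly over all mismatches. The accuracy of an $n$-bit Boolean circuit with $S$ gates is reached, up to $2^{-n}$, at size $O(S+dn^2)$. This holds for instantaneous synapses in a fixed time window, and for leaky neurons with decaying exponential synapses in a window of length $O(n^2)$. For these models, no number of additional neurons can replace the second spike.

## 1 Introduction

Is there anything that a spiking neural network (SNN) can do only if its neurons spike more than once? Networks of single-spike neurons admit exact gradient-based training [2, 3] and reproduce ReLU networks [4]. Their approximation theory is also well developed [5, 6]. Dold and Petersen [1] connected them to multi-spike networks through a transference principle. If the reset acts as a constant offset, a neuron that spikes $N_\mathrm{s}$ times can be replaced by $N_\mathrm{s}$ single-spike neurons with the same weights and delays and with thresholds $\vartheta,2\vartheta,\dots,N_\mathrm{s}\vartheta$. On this account, repeated spiking saves at most a linear factor in the number of neurons.

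The replacement needs exact copies of a neuron, which neither biology nor analogue neuromorphic hardware provides. Parameters deviate from their intended values by fixed but unknown amounts. This *device mismatch* has been studied in simulations and experiments, and is usually countered by robust training or by training on the device [3, 7, 8].

We show that mismatch changes the answer to the opening question, and that the change occurs exactly between one spike and two. Let the input be latency-coded in the time interval $[0,1]$, let the output be read during $[1,T]$, and let $\Lambda$ bound the membrane and synaptic decay rates. Theorems 1 and 2 then say the following.

1. **One spike is not enough.** Under mismatch of relative size $\delta$, every single-spike SNN has worst-case error at least $c_F\,\delta/(1+\Lambda T)$ on every non-constant continuous target $F$. Under independent log-uniform mismatch, the typical error is at least this quantity divided by the size of the network. This covers leaky and non-leaky neurons, instantaneous and exponential synapses, weights of both signs, and recurrent connections.
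2. **Two spikes are enough.** For $\delta\le0.1$, two-spike SNNs reach any accuracy on any continuous $[0,1]$-valued target, for all mismatches at once. Their size is proportional to that of an $n$-bit digital circuit for the target, plus $O(dn^2)$. This covers instantaneous synapses with constant $T$, and leaky neurons with decaying exponential synapses with $T=O(n^2)$.

The first statement comes from a symmetry. If the time axis is slightly distorted, any run of a single-spike network becomes a run of a slightly mismatched copy of that network. The mismatch needed does not grow with the size of the network, so the network cannot tell a change of its input from a change of itself. A second spike breaks this symmetry. The first spike through a synapse compares its unknown delay with a signal, and the second spike reuses the same delay.

Consequently, the transference principle fails under mismatch with *any* finite overhead. This is so even for the non-leaky model, to which the construction of [1] applies verbatim. The result also identifies which part of a latency code remains available to single-spike networks at arbitrary accuracy. For fixed $\Lambda$ and $T$, it is exactly the rank-order code of Thorpe and Gautrais [9].

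Several ingredients have precedents.

- Distorting time to produce indistinguishable runs is a classical argument in clock synchronisation [10], and it deals with the delays. Our main work is to extend it to threshold crossings, where excitation and inhibition may nearly cancel and a small perturbation can trigger a much earlier spike. For this we use a total-positivity identity [11] together with a weighted median.
- For non-leaky neurons with instantaneous synapses and no delays, the number of input orders bounds the number of causal pieces even without mismatch [6].
- Arithmetic on spike intervals with exact parameters appears in [12, 13], and our gates are in the style of race logic [14].
- Cancelling a component's error by using it twice [15], and absorbing errors in a redundant radix [16, 17], are ideas from analogue-to-digital conversion.

We know of no earlier lower bound of the kind in Theorem 1, nor of a separation between one and two spikes that holds at every network size.

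Section 2 fixes the setting. Section 3 states and proves the results, and Section 4 describes what they do not cover.

## 2 Background

### 2.1 Learning task

The target is a function $F:[0,1]^d\to\mathbb R$. An input $x$ is presented by $d+2$ input neurons, which spike once each, at the times
$$0,\ x_1,\ \dots,\ x_d,\ 1 .$$
The two reference spikes mark the stimulus window. The network runs until a time $T\ge 2$. We write $\Phi(x)$ for the record of which neurons of the network $\Phi$ spike at which times in $[0,T]$.

A *decoder* $D$ is any measurable real function of the part of this record that lies in $[1,T]$. Some restriction of this kind is necessary, since otherwise $D$ could read the input spikes and compute $F$ itself. Our lower bounds allow every decoder. The networks of Theorem 2 use only the time difference between two output spikes.

### 2.2 Spiking neuron models

A synapse has a weight $w\neq0$ and a delay $\tau\ge0$. A spike emitted at time $s$ arrives at time $s+\tau$. A neuron with threshold $\vartheta>0$ and leak rate $\lambda\ge0$ has the membrane potential
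$$u(t)=\sum_j w_jK(t-a_j)-\vartheta\sum_{i}e^{-\lambda(t-t_i)} .\tag{1}$$
Here $a_j$ are the arrival times, $w_j$ the corresponding weights, and $t_i$ the spikes that the neuron has already emitted. It spikes whenever $u\ge\vartheta$. The kernel vanishes for $s<0$, and for $s\ge0$ it is one of
$$K(s)=e^{-\lambda s}\quad\text{(instantaneous synapses)},\qquad K(s)=\int_0^s e^{-\lambda(s-r)}e^{-\mu r}\,\mathrm dr\quad\text{(exponential synapses)},\tag{2}$$
with synaptic decay rate $\mu\ge0$. The second family contains the current-based leaky integrate-and-fire (LIF) neuron ($\lambda,\mu>0$) [3], the non-leaky neuron ($\lambda=0<\mu$) [2], and the linearly rising response ($\lambda=\mu=0$) [4, 5].

All these kernels are positive on $(0,\infty)$. With $\mu:=0$ in the instantaneous case, they satisfy
$$K(s+r)\ge e^{-\lambda r}K(s)\quad(r\ge0),\qquad \left|\frac{sK'(s)}{K(s)}\right|\le 1+\max(\lambda,\mu)\,s\quad(s>0).\tag{3}$$
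For exponential synapses, the first bound follows by shortening the integral. The second follows from $K(s)=s\int_0^1e^{-s(\lambda(1-r)+\mu r)}\,\mathrm dr$.

### 2.3 Network architectures

A network is any finite directed multigraph of neurons and synapses. Its size $|\Phi|$ is the number of neurons plus the number of synapses. Different neurons may have different kernels. Synapses onto neurons with the instantaneous kernel must have positive delay. No spike then affects another neuron's spiking at the same instant, so the input determines the run uniquely.

As in [1], a single-spike neuron follows (1) and falls silent after its first spike. A *single-spike network* consists of such neurons. In a *two-spike network*, some neurons instead fall silent after their second spike.

### 2.4 Device mismatch

Let $0<\delta\le1$. A *$\delta$-copy* of $\Phi$ is obtained by multiplying each weight, delay, threshold and rate by its own factor in $[e^{-\delta},e^\delta]$. The factors stay constant during a run and are unknown to the decoder. In a *random $\delta$-copy*, their logarithms are independent and uniform on $[-\delta,\delta]$. We call the parameters of $\Phi$ itself *nominal*. The worst-case error is
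$$\operatorname{err}_\delta(F;D,\Phi)=\sup_{x\in[0,1]^d}\ \sup_{\delta\text{-copies }\Phi'}\ |F(x)-D\circ\Phi'(x)| .$$
Throughout, $\Lambda$ is an upper bound on the nominal rates $\lambda,\mu$, and $\Gamma=1+\Lambda T$.

## 3 Results

**Theorem 1 (One spike).** *Let $F:[0,1]^d\to\mathbb R$ be continuous and not constant. There is $c_F>0$, depending only on $F$, such that the following hold for every single-spike network $\Phi$, every decoder $D$ and every $\delta\in(0,1]$.*

1. $\operatorname{err}_\delta(F;D,\Phi)\ge c_F\,\delta/\Gamma$.
2. *If, for every $x$, a random $\delta$-copy $\Phi'$ satisfies $|F(x)-D\circ\Phi'(x)|\le\epsilon$ with probability at least $2/3$, then $\epsilon\ge c_F\,\delta/(\Gamma|\Phi|)$.*

Let $Q_n=\{0,2^{-n},2\cdot2^{-n},\dots,1\}$, with elements written in binary.

**Theorem 2 (Two spikes).** *Fix a neuron model that has either instantaneous synapses and $\lambda\ge0$, or exponential synapses and $\lambda,\mu>0$. Let $F:[0,1]^d\to[0,1]$, $n\ge1$ and $\epsilon\ge0$. Suppose that a Boolean circuit with $S$ gates of fan-in two computes $f:Q_n^d\to Q_n$ such that*
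$$|f(\hat x)-F(x)|\le\epsilon\quad\text{whenever}\quad\|\hat x-x\|_\infty\le2^{-n}.$$
*Let $T\ge C$ for instantaneous synapses, and $T\ge Cn^2$ for exponential synapses. Then there is a two-spike network $\Psi$ of this model with*
$$|\Psi|\le C(S+dn^2),\qquad \operatorname{err}_{0.1}(F;D,\Psi)\le\epsilon+2^{-n}.$$
*Here $D$ is the time difference between two output spikes, and $C$ depends only on the neuron model.*

In other words, a two-spike network can be built from components that are each about ten per cent off and still be as accurate as we like. The following corollaries assume $0<\delta\le0.1$.

**Corollary 1 (Rates).** *For the models and time windows of Theorem 2, two-spike networks approximate every continuous $F:[0,1]^d\to[0,1]$ to every worst-case error $\epsilon>0$. As $\epsilon\to0$, size $O(\epsilon^{-d/s}\log(1/\epsilon))$ suffices if $F\in C^s$ with $s\in\mathbb N$, and size $O(\log^2(1/\epsilon))$ suffices if $F$ is a polynomial.*

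The first rate is the one obtained in [18] for ReLU networks with exact parameters.

**Corollary 2 (No transference).** *Fix a model as in Theorem 2 and a non-constant Lipschitz function $F:[0,1]^d\to[0,1]$. For a suitable $T$, there is a two-spike network whose worst-case error is smaller than that of every single-spike network of the same model, of any size and with any decoder.*

**Corollary 3 (Rank order).** *Fix any model of Section 2.2 and any $T\ge2$. Let $\Omega$ be the set of points of $(0,1)^d$ with distinct coordinates, and let $F:\Omega\to\mathbb R$. The following are equivalent.*

1. *There are single-spike networks $\Phi_i$ and decoders $D_i$ whose worst error over all $\delta$-copies tends to zero at every $x\in\Omega$.*
2. *$F(x)$ depends only on the order of $x_1,\dots,x_d$.*

**Corollary 4 (Exponential gap under random mismatch).** *Let $d=1$ and $F(x)=x$. Fix $\delta$, a model with instantaneous synapses, and a sufficiently large $T$. The smallest single-spike network that reaches error $\epsilon$ in the sense of Theorem 1(2) has size $\Theta(1/\epsilon)$. A two-spike network of size $O(\log(1/\epsilon))$ reaches error $\epsilon$ for every $\delta$-copy.*

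### 3.1 Proof of Theorem 1

In this subsection, $C$ denotes absolute constants. A *$\rho$-warp* is an increasing, piecewise linear bijection $\varphi$ of $[0,\infty)$ that has slopes in $[e^{-\rho},e^\rho]$ and is the identity on $[1,\infty)$. It acts on inputs and on spike records by moving every spike time. It fixes both reference spikes, and no decoder can detect its effect on a record.

**Proposition 1 (Warp invariance).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\Phi$ be a single-spike network, $x$ an input, and $\varphi$ a $\rho$-warp with $C_0\Gamma\rho\le\delta$.*

1. *Some $\delta$-copy $\Phi'$ satisfies $\Phi'(\varphi(x))=\varphi(\Phi(x))$.*
2. *For a random $\delta$-copy $\Phi'$, the laws of $\Phi'(\varphi(x))$ and $\varphi(\Phi'(x))$ are within total variation distance $C_0\Gamma\rho|\Phi|/\delta$.*

**Proof idea.** Each synapse carries at most one spike, so its delay can be fitted to the warp. Its weight can likewise be fitted so that the potential has the right value at the warped spike time. The difficulty is that the new potential may reach the threshold earlier. We prevent this by lowering the early weights and raising the late ones. Splitting the inputs at a weighted median leaves the value at the spike time unchanged.

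We first treat a single neuron. Its rates are at most $3\Lambda$, as they are in every $\delta$-copy. We assume that $\Gamma\rho$ is below a small absolute constant, and we put $\kappa=e^{-2\rho}$.

**Lemma 1 (Refitting a neuron).** *Let $u(s)=\sum_{j=1}^kw_jK(s-a_j)$ with $0\le a_1\le\dots\le a_k$, and let $u(t)\ge\vartheta>0$ for some $t\le T$. Let $\tilde K$ be the kernel whose rates are multiplied by $e^{-3\rho}$. There are weights $\tilde w_j$ with $|\log(\tilde w_j/w_j)|\le C\Gamma\rho$ such that*
$$\tilde u(s)=\sum_j\tilde w_j\tilde K\big(\varphi(s)-\varphi(a_j)\big)$$
*satisfies $\tilde u(t)\ge\vartheta$, with equality if $u(t)=\vartheta$, and*
$$\vartheta-\tilde u(s)\ \ge\ \kappa\,\big(\vartheta-u(s)\big)\qquad\text{for all }0\le s<t.\tag{4}$$

**Proof.** *Step 1: a decomposition.* Inputs with $K(t-a_j)=0$ have no effect up to time $t$. We keep their weights and drop them from the notation. For the other inputs, put
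$$c_j=w_jK(t-a_j),\qquad P_j(s)=\frac{K(s-a_j)}{K(t-a_j)} .$$
Add a dummy index with $c_{k+1}=\vartheta-u(t)\le0$ and $P_{k+1}=0$. Then $\sum_jc_j=\vartheta$, so for every index $m$,
$$\vartheta-u(s)=\vartheta\,\big(1-P_m(s)\big)+\sum_{j=1}^{k+1}c_j\big(P_m(s)-P_j(s)\big).\tag{5}$$

Let $\psi=e^{-3\rho}\varphi$, which has slopes in $[e^{-4\rho},e^{-2\rho}]$. Define $\tilde P_j$ like $P_j$, with $s,t,a_j$ replaced by their images under $\psi$, and let $\tilde P_{k+1}=0$. Given any $\tilde c$ with sum $\vartheta$, we set
$$\tilde w_j=\tilde c_j/\tilde K\big(\varphi(t)-\varphi(a_j)\big),\qquad j\le k.$$
Since $\tilde K(r)$ is a constant multiple of $K(e^{-3\rho}r)$, identity (5) also holds for $\tilde u,\tilde c,\tilde P$. Moreover, $\tilde u(t)=\vartheta-\tilde c_{k+1}$. We will compare the two versions of (5) term by term.

*Step 2: the differences.* We claim that for $i<j$ and $s<t$, with $\beta=C\Gamma\rho$,
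$$P_i-P_j\ge0,\qquad e^{-\beta}(P_i-P_j)\le\tilde P_i-\tilde P_j\le e^{\beta}(P_i-P_j).\tag{6}$$
The map $\psi$ multiplies every time difference by a factor in $[e^{-4\rho},1]$. By (3), it changes each non-zero value of $K$ by a factor $e^{O(\Gamma\rho)}$. This proves (6) when $P_j(s)=0$.

If $P_j(s)>0$ and the synapses are instantaneous, both differences vanish. If $P_j(s)>0$ and they are exponential, then
$$P_i(s)-P_j(s)=\frac{K(a_j-a_i)\,K(t-s)\,e^{-(\lambda+\mu)(s-a_j)}}{K(t-a_i)\,K(t-a_j)} .\tag{7}$$
To verify this, write $K(r)=e^{-(\lambda+\mu)r/2}\sinh(\nu r)/\nu$ with $\nu=(\mu-\lambda)/2$, and use
$$\sinh\nu(s-a_i)\,\sinh\nu(t-a_j)-\sinh\nu(s-a_j)\,\sinh\nu(t-a_i)=\sinh\nu(a_j-a_i)\,\sinh\nu(t-s).$$
The case $\nu=0$ follows by continuity. Every factor in (7) is non-negative and changes by a factor $e^{O(\Gamma\rho)}$ under $\psi$. This proves (6).

*Step 3: the threshold term.* We claim that
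$$1-\tilde P_m(s)\ge\kappa\,\big(1-P_m(s)\big).\tag{8}$$
This is clear if $P_m(s)=0$, since then $\tilde P_m(s)=0$.

Otherwise, we use that $K'(r)/K(r)=H(r)/r-\lambda_0$ with $\lambda_0\ge0$ and $H$ non-negative and non-increasing. For instantaneous synapses, $H=0$ and $\lambda_0=\lambda$. For exponential synapses, $\lambda_0=\min(\lambda,\mu)$ and $H(r)=|\mu-\lambda|r/(e^{|\mu-\lambda|r}-1)$, read as $1$ if $\lambda=\mu$.

Put $\ell=-\log P_m(s)$ and $\tilde\ell=-\log\tilde P_m(s)$. Then
$$\tilde\ell=\int_s^t\left[\frac{H(\psi(r)-\psi(a_m))}{\psi(r)-\psi(a_m)}-\lambda_0\right]\psi'(r)\,\mathrm dr\ \ge\ \kappa\int_s^t\left[\frac{H(r-a_m)}{r-a_m}-\lambda_0\right]\mathrm dr=\kappa\ell .$$
The inequality uses
$$\psi(r)-\psi(a_m)\le r-a_m,\qquad \frac{\psi'(r)}{\psi(r)-\psi(a_m)}\ge\frac{\kappa}{r-a_m},\qquad \psi'\le\kappa .$$
The function $\ell\mapsto1-e^{-\ell}$ is increasing and concave on $\mathbb R$, and it vanishes at $0$. Hence $1-e^{-\tilde\ell}\ge1-e^{-\kappa\ell}\ge\kappa(1-e^{-\ell})$, which is (8).

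*Step 4: the weighted median.* Let $Z_j=\sum_{i\le j}|c_i|$, $Z=Z_{k+1}$ and $\eta=2\beta+4\rho\le1/4$. Define
$$\tilde c=c+\eta\,\Delta(c),\qquad \Delta_j(c)=|Z_j-Z/2|-|Z_{j-1}-Z/2| .\tag{9}$$
The $\Delta_j$ telescope to zero, and $|\Delta_j|\le|c_j|$. So $\tilde c$ has sum $\vartheta$, and the weights change by factors $e^{O(\Gamma\rho)}$. Also $\tilde c_{k+1}\le0$, with equality if $c_{k+1}=0$. This proves the claims about the weights and about $\tilde u(t)$.

Choose $m$ with $Z_{m-1}\le Z/2\le Z_m$. Then $\Delta_j=-|c_j|$ for $j<m$ and $\Delta_j=|c_j|$ for $j>m$. By (6), $P_m-P_j$ is non-positive for $j<m$ and non-negative for $j>m$. Therefore:

- each positive term of the sum in (5) is multiplied by at least $(1+\eta)e^{-\beta}\ge\kappa$;
- each negative term is multiplied by at most $(1-\eta)e^\beta\le\kappa$;
- vanishing terms stay zero.

Together with (8), this gives (4). ∎

A neuron that stays silent on $[0,T]$ is easier to refit. We keep its rates, multiply its positive weights by $e^{-C\Gamma\rho}$, and multiply its negative weights by $e^{C\Gamma\rho}$. By (3), the warped potential then satisfies $\tilde u\le u$ on $[0,T]$, so the neuron stays silent.

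**Lemma 2 (A random neuron).** *Give a single-spike neuron with $k$ inputs random factors on its weights, rates and threshold, as in Section 2.4. Let $t^*$ be its spike time for arrivals $a_j$, and let $\varphi(\tilde t^*)$ be its spike time for arrivals $\varphi(a_j)$. The value $\infty$ stands for silence on $[0,T]$. Then the laws of $t^*$ and $\tilde t^*$ are within total variation distance $C(k+1)\Gamma\rho/\delta$.*

**Proof.** We first show that refitting for a fixed $t$ is injective and loses little volume.

The map $\Delta$ in (9) is continuous and piecewise linear. On each piece, $\Delta_j=\pm c_j$ for $j\ne m$ and $\Delta_m=-\sum_{j\neq m}\Delta_j$. Thus $\Delta$ is $2$-Lipschitz in the $\ell^1$ norm, and $c\mapsto\tilde c$ is injective with Jacobian determinant $\prod_{j\ne m}(1\pm\eta)$.

We use this map in two ways:

- with $\vartheta$ as a free coordinate, related to $c_{k+1}$ by a volume-preserving linear change of variables;
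- with $\vartheta:=u(t)$, in which case $c_{k+1}=0$ is omitted.

Passing to logarithmic coordinates multiplies the determinant by $\prod_{j\le k}|c_j/\tilde c_j|\ge(1+\eta)^{-k}$. In these coordinates, the conversions between weights and contributions are shears, and the change of rates is a translation. In both uses, refitting is therefore an injective, locally Lipschitz map of the log-parameters. It moves each coordinate by at most $C\Gamma\rho$, and its Jacobian determinant is at least $1-2k\eta$.

Let $E$ be the event that all log-factors are at distance at least $C\Gamma\rho$ from $\pm\delta$. It fails with probability at most $C(k+3)\Gamma\rho/\delta$, and refitting maps $E$ into the cube of admissible factors. It suffices to prove, for all Borel sets $U\subseteq[0,T]\cup\{\infty\}$, that
$$\Pr(\tilde t^*\in U)\ge\kappa\,(1-2k\eta)\,\Pr(t^*\in U,\ E).\tag{10}$$

For $U=\{\infty\}$, this holds because refitting a silent neuron is a translation of the log-parameters.

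With instantaneous synapses, a spike can occur only at an arrival time $t$. By (4), the first use of refitting maps $\{t^*=t\}$ into $\{\tilde t^*=t\}$. Summing over the arrival times in $U$ gives (10).

With exponential synapses, let $g$ be the density of the threshold. Call $t$ a *record* of $u$ if $u(s)<u(t)$ for all $s<t$. The running maximum of $u$ is Lipschitz. Its derivative is, almost everywhere, the left derivative $u'(t)$ at records and zero elsewhere. Conditioning on the weights and rates therefore shows that $t^*$ has, on $[0,T]$, the density
$$\mathbb E\big[\mathbf 1\{t\text{ is a record of }u\}\ g(u(t))\ u'(t)\big].$$
The same formula holds for $\tilde t^*$ with the warped potential.

Fix $t$ and apply the second use of refitting wherever the integrand is positive. It preserves the value of the potential at $t$. By (4), it keeps $t$ a record and gives $\tilde u'(t)\ge\kappa u'(t)$. A change of variables in the expectation, followed by integration over $t\in U$, gives (10). ∎

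**Proof of Proposition 1.** For the first part, run $\Phi$ on $x$. If a synapse with delay $\tau$ carries a spike emitted at time $s$, give it the delay $\varphi(s+\tau)-\varphi(s)$. This changes $\tau$ by a factor in $[e^{-\rho},e^\rho]$. Refit every spiking neuron by Lemma 1 at its spike time, and every silent neuron as described after that lemma.

For large $C_0$, the result is a $\delta$-copy. On input $\varphi(x)$, the record $\varphi(\Phi(x))$ obeys the dynamics of each of its synapses and neurons. By uniqueness, it is the run of this copy.

For the second part, view the run on $\varphi(x)$ in the time coordinate $\varphi^{-1}$. It becomes a run on $x$ in which every synapse and every neuron is conjugated by $\varphi$. We count each weight as a parameter of the receiving neuron, so that different components have independent parameters.

For fixed inputs, Lemma 2 bounds the effect of conjugation on the output law of a neuron. Now take a synapse with nominal delay $\tau>0$, emission time $s$ and log-factor $\xi$. The conjugated synapse gives the same arrival time at the log-factor
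$$\tilde\xi=\log\frac{\varphi(s+\tau e^\xi)-\varphi(s)}{\tau}.$$
We have $|\tilde\xi-\xi|\le\rho$ and $\mathrm d\tilde\xi/\mathrm d\xi\ge e^{-2\rho}$. So the two arrival laws are within distance $3\rho/\delta$. Synapses with zero delay are unaffected.

Conjugate the components one at a time. At each step, condition on the parameters of all other components. Until the chosen component produces its only output, it receives the inputs that it would receive if it were muted. These inputs are fixed by the conditioning. The whole run is then a function of that one output time, and it is the same function before and after conjugation. Each step thus changes the law of the run by at most the bound for that component. The fan-ins sum to the number of synapses, so adding these bounds proves the claim. ∎

**Proof of Theorem 1.** Each ordering of the coordinates defines an open convex cell in $(0,1)^d$. The closures of these cells cover the cube, and they all contain the origin. Hence $F$ is not constant on some cell. Choose two points in that cell whose values differ by $\gamma>0$.

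Along the segment between them, all gaps between consecutive input spikes, including the references, are at least some $g_0\in(0,1]$. For $0<\rho\le1$, divide the segment into $\lceil1/(g_0\rho)\rceil$ equal steps. Each step changes every gap by a factor in $[e^{-\rho},e^\rho]$, so it is realised by a $\rho$-warp. One of the steps gives $x$ and $\varphi$ with
$$|F(x)-F(\varphi(x))|\ge\gamma g_0\rho/2 .\tag{11}$$

For the first part, take $\rho=\delta/(C_0\Gamma)$. By Proposition 1, the network $\Phi$ on $x$ and some $\delta$-copy on $\varphi(x)$ have the same decoded output. One of the two errors is therefore at least $\gamma g_0\rho/4$.

For the second part, take $\rho=\delta/(4C_0\Gamma|\Phi|)$. The laws of the decoded outputs on $x$ and on $\varphi(x)$ are then within distance $1/4$. If the intervals of radius $\epsilon$ around $F(x)$ and $F(\varphi(x))$ were disjoint, this distance would be at least $1/3$. So $2\epsilon\ge\gamma g_0\rho/2$.

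Both claims hold with $c_F=\gamma g_0/(16C_0)$. ∎

### 3.2 Proof of Theorem 2

**Proof idea.** We first build an adder for time intervals. It measures one interval against a sequence of unknown delays, then sends a second interval through the same delays. Repeated addition turns a short interval of unknown length into a binary ruler. With this ruler we digitise the inputs and the reference interval. A Boolean circuit divides out the unknown unit and evaluates $f$, and the ruler converts the result back into an interval.

In this subsection, constants depend only on the neuron model, and $h>0$ is a small time scale. All nominal thresholds are $1$. Weights and delays are specified by their nominal values, and every statement about behaviour holds for all $0.1$-copies. A synapse is *short* if its delay is $h$.

**Gates.** Consider a single-spike neuron of any model in Section 2.2, with finitely many inputs. Let $a$ be the first excitatory and $b$ the first inhibitory arrival time, either of which may be infinite. The weights can be chosen so that, within the time window, the neuron

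- can spike only in $[a,a+h]$;
- does spike if $b>a+h$;
- does not spike if $b\le a$.

To see this, choose the excitatory weights so that one input alone exceeds the threshold at lag $h/2$. The neuron then spikes by $a+h/2$ unless $b\le a+h/2$. Next, choose the inhibitory weights much larger. If $b\le a$, the first bound in (3) shows that the inhibition outweighs all excitation until time $T$. If $b\le a+h/2$, it does so from $a+h$ on, because $K$ is bounded below on $[h/2,T]$. We call such a neuron a *gate*.

A gate that is excited by a clock spike and inhibited by earlier operands computes their NOR. Clock spikes are supplied by a chain of gates with delays $10h$. Using $h/S$ in place of $h$, a Boolean circuit with $S$ gates can thus be evaluated in time $O(h)$ and size $O(S)$.

**Numbers and signs.** A *number* is an ordered pair of neurons that spike once each, at times $a$ and $b$. Its value is $b-a$. Using the same neuron twice gives the number $0$. A *sign* $\sigma\in\{\pm1\}$ is a pair of gates, labelled $+$ and $-$, of which exactly one spikes. We need two operations, both of constant size.

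*Taking the sign of a number.* Gate $+$ is excited by $a$ and inhibited by $b$, through short synapses. It spikes if $b-a\ge3h$ and is silent if $b-a\le-3h$. If it spikes, it does so by $\min(a,b)+4h$. Gate $-$ is excited by both $a$ and $b$ with delay $10h$, and is inhibited by gate $+$ through a short synapse. Exactly one of the two gates spikes, by time $\min(a,b)+13h$. The resulting sign satisfies $\sigma\cdot(b-a)\ge-3h$.

*Multiplying a number by a sign.* Suppose that the sign has spiked by $\min(a,b)+13h$. Four gates compute "$a$ unless $-$", "$b$ unless $+$", "$b$ unless $-$" and "$a$ unless $+$". Their excitatory delays are $20h$, and their inhibitory synapses are short. The first two excite the first output gate, and the last two excite the second. The output has value $\sigma\cdot(b-a)+O(h)$, and each spike is delayed by $O(h)$.

The next component is the only one in which a neuron spikes twice.

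**Lemma 3 (Shared delay).** *Let $G=h$ for instantaneous synapses, and $G=C\log(1/h)$ for exponential synapses with $\lambda,\mu>0$. For each $\tau>0$, there is a two-spike network of constant size with the following property. If its two inputs spike at times $t_1$ and $t_2\ge t_1+G$, then its two outputs spike once each, at times*
$$t_1+\tau^*+O(h)\qquad\text{and}\qquad t_2+\tau^*+O(h),$$
*with the same $\tau^*\in[e^{-0.1}\tau,e^{0.1}\tau]$.*

**Proof.** *Instantaneous synapses.* Both inputs excite a two-spike *sender* through short synapses of weight $1.4$. The sender excites a two-spike *receiver* through one synapse of weight $1.4$ and delay $\tau$. Let $\tau^*$ be the actual delay of this synapse.

The actual ratios of weight to threshold lie in $[1.14,1.72]$. Each of the two neurons therefore spikes exactly once at its first arrival and keeps a non-negative potential. It then spikes again at its second arrival.

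The first output is a gate excited by the receiver through a short synapse. The second output is a single-spike neuron. It is inhibited by the first output through a short synapse of weight $-14$, and excited by the receiver with weight $10$ and delay $10h$. The actual magnitudes of these weights lie in $[12.66,15.48]$ and $[9.04,11.06]$.

The inhibition precedes the first excitation, by at most $12h$. For small $h$, the first excitation thus leaves the potential in $[-6.44,0]$. The second excitation raises it to at least $2.6$, which triggers the spike.

*Exponential synapses.* Multiply the weights $1.4$, $10$ and $-14$ by $1/h$. Since $K(s)=s(1+O(s))$, the sender and the receiver each spike within time $h$ of their first arrival. After the reset, each would need more than $h/2$ to spike again.

Give each of them an auxiliary gate, built at time scale $h/20$. The neuron excites this gate and is inhibited by it with weight $-2/h$, both with delay $h/20$. The inhibition arrives less than $h/2$ after the neuron's spike. It makes the total synaptic current negative until the second arrival, so there is no spike in between. In the second output neuron, the first bound in (3) shows that the inhibition outweighs the first excitation at all times.

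At lag $s$, all terms of (1) caused by the first spike are $O(h^{-1}e^{-\min(\lambda,\mu)s/2})$. By the choice of $G$, their total magnitude is below $0.01$ from the second arrival on. The second arrival therefore triggers the sender, the receiver and the second output in turn, each within time $h$. ∎

**Lemma 4 (Addition).** *Let $0<B\le2$ and $q=\lceil\log_{3/2}(2/h)\rceil$. There is a two-spike network of size $O(q)$ with the following property. Let $y$ be a number with $|y|\le B$. Let $z$ be a number whose spikes come at least $C(B+qh)+G$ after those of $y$. Then the network outputs a number with value $z+y+O(qh)$. Its spikes come after the earlier spike of $z$, and at most $O(B+qh)$ after the later one.*

**Proof.** We use $q$ shared delays, with nominal lengths $\tau_k=(2/3)^kB$ and actual lengths $\tau_k^*$.

*First pass.* Start with $y_0=y$. At stage $k$, take the sign $\sigma_k$ of $y_{k-1}$ and multiply $y_{k-1}$ by it. Then send the spike of the pair's *first* neuron through delay $k$. This gives
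$$y_k=\sigma_ky_{k-1}-\tau_k^*+O(h).$$
We have $-3h\le\sigma_ky_{k-1}\le|y_{k-1}|$ and $\tfrac32e^{0.1}-e^{-0.1}\le e^{0.1}$. By induction, $|y_k|\le e^{0.1}\tau_k+O(kh)$. In particular, $y_q=O(qh)$.

A circuit of size $O(q)$, clocked by a spike of $y_q$, computes $\sigma=\sigma_1\cdots\sigma_q$. All of this ends within $O(B+qh)$ of the later spike of $y$, and hence at least $G$ before $z$ arrives.

*Second pass.* Start with $z_0=z$. At stage $k$, multiply $z_{k-1}$ by $\sigma_k$. Then send the spike of the pair's *second* neuron through the same delay $k$. This gives
$$z_k=\sigma_kz_{k-1}+\tau_k^*+O(h).$$
The unknown delay cancels in the sum:
$$y_k+z_k=\sigma_k\,(y_{k-1}+z_{k-1})+O(h).\tag{12}$$
Hence $\sigma z_q=y+z+O(qh)$, and this is the output. The time bound follows from $\sum_k\tau_k^*=O(B)$. ∎

Multiplying by a sign before and after the adder also gives $z\pm y$, where the sign may be chosen during the run.

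**Proof of Theorem 2.** Let $p=\max(n+4,p_0)$ for a large constant $p_0$, and let $h=2^{-3p}$. Each addition has size $O(p)$ and error at most $\zeta=Cph$. For large $p_0$, the quantity $2^p\zeta$ is an arbitrarily small multiple of $2^{-p}$.

*Step 1: the ruler.* Let the reference spike at time $0$ excite a gate with delay $2^{-p}$. These two spikes form a number $r_0$ with unknown value in $[0.9\cdot2^{-p},\,1.2\cdot2^{-p}]$.

For $k=0,\dots,p-1$, form $r_{k+1}=(0+r_k)+r_k$ by Lemma 4, with $B=2^{k+1-p}$. The number $0$ comes from a gate that a spike of $r_k$ excites after a sufficiently long delay, of order $B+ph+G$. By induction,
$$|r_k-2^kr_0|\le2(2^k-1)\zeta,$$
which also justifies the choice of $B$. The values of $B$ form a geometric sequence, so this step takes time $O(1+pG)$.

In every later addition, the operand $y$ is an input interval or one of the $r_k$. Each adder makes its first pass as soon as its operand appears. All first passes therefore end by time $O(1+pG)$. We start each of the three remaining steps from the reference spike, through a delay of order $1+pG$. Each delay is chosen so that, in every copy, all preceding activity ended at least $G$ earlier.

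*Step 2: digitisation.* Put $x_0=1$. For $i=0,\dots,d$, the spikes at times $0$ and $x_i$ form a number. Set $z=0+x_i$. Then, for $k=p,\dots,0$, take the sign $\sigma_{i,k}$ of $z$ and replace $z$ by $z-\sigma_{i,k}r_k$.

Initially $x_i\le2^{p+1}r_0$. By induction, $|z|\le2^kr_0$ after step $k$, up to an accumulated error $O(2^p\zeta)$. The odd integers $X_i=\sum_k\sigma_{i,k}2^k$ therefore satisfy
$$|x_i-X_ir_0|\le2r_0,\qquad\text{and so}\qquad\left|\frac{X_i}{X_0}-x_i\right|\le\frac{4r_0}{1-2r_0}\le5r_0\le2^{-n-1}.$$
The $d+1$ channels run in parallel and take time $O(1)$.

*Step 3: the circuit.* A Boolean circuit rounds each $X_i/X_0$ to a nearest point $\hat x_i\in Q_n$, so that $\|\hat x-x\|_\infty\le2^{-n}$. It evaluates $f(\hat x)$ and finds an odd integer $Y\in[1,X_0]$ with $|Y-f(\hat x)X_0|\le1$. Since $Y$ is odd and smaller than $2^{p+1}$, it has an expansion $Y=\sum_{k=0}^p\sigma_k'2^k$ with $\sigma_k'=\pm1$. The circuit outputs these signs. With schoolbook arithmetic, it has $O(S+dp^2)$ gates.

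*Step 4: the output.* Starting from $0$, add $\sigma_k'r_k$ for $k=0,\dots,p$. The resulting number $z$ satisfies
$$|z-f(\hat x)|\le|z-Yr_0|+r_0\,|Y-f(\hat x)X_0|+f(\hat x)\,|X_0r_0-1|\le4r_0\le2^{-n}.$$
Hence $|z-F(x)|\le\epsilon+2^{-n}$. The two spikes of $z$ are the output, and both occur after time $1$.

There are $O(dp)$ additions, so the total size is $O(S+dp^2)$. The total time is $O(1+pG)$. This is $O(1)$ for instantaneous synapses and $O(p^2)$ for exponential synapses. ∎

### 3.3 Proofs of the corollaries

**Corollary 1.** For continuous $F$, apply Theorem 2 to a lookup table with $n$ large enough. For $F\in C^s$, take $n=O(\log(1/\epsilon))$ and divide the cube into $O(\epsilon^{-d/s})$ dyadic cells. On each cell, store the Taylor coefficients of order below $s$ to $O(n)$ bits. Looking them up takes $O(\epsilon^{-d/s}n)$ gates, and evaluating the Taylor polynomial takes $O(n^2)$. If $F$ is a polynomial, only the evaluation is needed. ∎

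**Corollary 2.** In the window $T=Cn^2$, Theorem 2 with a lookup table gives error $O(2^{-n})$. In the same window, Theorem 1 bounds the error of every single-spike network below by $c_F\delta/(1+C\Lambda n^2)$. It remains to take $n$ large. ∎

**Corollary 3.** Assume the first statement. Any two sufficiently close points of an order cell are related by a warp to which Proposition 1(1) applies. For every $i$, the difference of their $F$-values is then at most the sum of the worst errors of $D_i\circ\Phi_i$ at the two points. So $F$ is locally constant, and hence constant on each cell.

Conversely, take the sign of every pair of input spikes. For each pair, add a gate that is inhibited by gate $+$ and excited, with delay $1/2$, by the reference spike at time $1$. Once $3h$ is smaller than all gaps of $x$, these gates reveal the order of $x$ to the decoder in every copy. Letting $h\to0$ gives the required sequence. ∎

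**Corollary 4.** The lower bound is Theorem 1(2). For the two-spike bound, compute $0+x$ by Lemma 4 with $B=1$ and $h=\epsilon^2$.

For the single-spike upper bound, replace the $k$-th shared delay in this adder by two separate gates, one for each pass. Each gate is excited through $m_k=\lceil m(5/6)^k\rceil$ parallel synapses of nominal delay $\tau_k=(2/3)^k$, and it responds to the earliest arrival. In a random copy, the shortest of these delays exceeds $e^{-\delta}\tau_k$ by $O(\delta\tau_k/m_k)$ in expectation.

The two passes now use slightly different delays. This adds errors to (12) whose expected total magnitude is $O(\delta/m)\sum_k(4/5)^k=O(\delta/m)$. By Markov's inequality, $m=O(\delta/\epsilon)$ suffices. The resulting size is $O(\delta/\epsilon+\log(1/\epsilon))$. ∎

## 4 Limitations

Theorem 1 covers every model of Section 2.2, but Theorem 2 does not cover exponential synapses with $\lambda=0$ or $\mu=0$. In those models, the response to the first spike is slow and never fades, and our shared delay does not apply. We do not know whether a bounded number of spikes suffices there.

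Mismatch is assumed to be constant during a run, although it may change arbitrarily between runs in Theorem 2. Noise that differs from spike to spike does not cancel in (12), and we do not treat it. The two-spike construction also needs delays much shorter than the target accuracy, and large ratios of weights to thresholds. It shows what is possible in principle and is not a hardware design.

The lower bounds concern latency-coded inputs and decoders that read spikes after the stimulus without knowing the device. They do not apply if an exact encoder digitises the input beforehand. Nor do they apply if each device is calibrated or trained over several runs, in which case its neurons are used more than once. The constants deteriorate as $\Lambda T$ grows, and the bound for random mismatch is proved only for independent log-uniform factors.

## References

[1] D. Dold and P. Petersen. Equivalence of approximation by networks of single- and multi-spike neurons. arXiv:2603.13478 (2026).

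[2] H. Mostafa. Supervised learning based on temporal coding in spiking neural networks. *IEEE Transactions on Neural Networks and Learning Systems* 29 (2018).

[3] J. Göltz et al. Fast and energy-efficient neuromorphic deep learning with first-spike times. *Nature Machine Intelligence* 3 (2021).

[4] A. Stanojevic et al. An exact mapping from ReLU networks to spiking neural networks. *Neural Networks* 168 (2023).

[5] A. M. Neuman, D. Dold and P. C. Petersen. Stable learning using spiking neural networks equipped with affine encoders and decoders. *Journal of Machine Learning Research* 26 (2025).

[6] D. Dold, D. Elbrächter and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484 (2026).

[7] J. Büchel, D. Zendrikov, S. Solinas, G. Indiveri and D. R. Muir. Supervised training of spiking neural networks for robust deployment on mixed-signal neuromorphic processors. *Scientific Reports* 11 (2021).

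[8] M. Saponati, C. De Luca, G. Indiveri and B. Grewe. A feedback control optimizer for online and hardware-aware training of spiking neural networks. arXiv:2602.13261 (2026).

[9] S. Thorpe and J. Gautrais. Rank order coding. In *Computational Neuroscience: Trends in Research* (1998).

[10] D. Dolev, J. Y. Halpern and H. R. Strong. On the possibility and impossibility of achieving clock synchronization. *Journal of Computer and System Sciences* 32 (1986).

[11] S. Karlin. *Total Positivity*. Stanford University Press (1968).

[12] W. Maass. Lower bounds for the computational power of networks of spiking neurons. *Neural Computation* 8 (1996).

[13] X. Lagorce and R. Benosman. STICK: Spike time interval computational kernel, a framework for general purpose computation using neurons, precise timing, delays, and synchrony. *Neural Computation* 27 (2015).

[14] A. Madhavan, T. Sherwood and D. Strukov. Race logic: A hardware acceleration for dynamic programming algorithms. *International Symposium on Computer Architecture* (2014).

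[15] P. W. Li, M. J. Chin, P. R. Gray and R. Castello. A ratio-independent algorithmic analog-to-digital conversion technique. *IEEE Journal of Solid-State Circuits* 19 (1984).

[16] I. Daubechies, R. A. DeVore, C. S. Güntürk and V. A. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory* 52 (2006).

[17] I. Daubechies, C. S. Güntürk, Y. Wang and Ö. Yılmaz. The golden ratio encoder. *IEEE Transactions on Information Theory* 56 (2010).

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
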